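\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\ab}{\bar\alpha}
\newcommand{\Del}{\Delta_{T,m,h}}

\title{\bfseries Sharp Coverage Error of Rolling-Origin Conformal Prediction
under Nonstationarity and Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to constants, the worst-case coverage error of conformal
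prediction calibrated on the last $m$ forecast errors of a nonstationary,
$\alpha$-mixing series. The quantile-noise term of order $m^{-1/2}$ and the
Bahadur remainder in the bound of \citet{H26} are replaced by a single term
$\tau/m$, where $\tau$ is the lag at which the mixing envelope falls to
$\tau/m$. This term has order $m^{-a/(a+1)}$ under polynomial mixing with any
exponent $a>0$, and order $(\log m)/m$ under geometric mixing. Drift enters
only through the marginal distributions of the scores. The joint laws need not
be even approximately stationary, and no lower bound on a density or a variance
is required. A matching lower bound holds for every term and for each
prescribed mixing envelope. Under H\"older-$\beta$ drift and polynomial mixing,
the best window has error of exact order $T^{-a\beta/(a+\beta+a\beta)}$. Under
Lipschitz drift and geometric mixing, the window $T^{2/3}$ and rate $T^{-1/3}$
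become $\sqrt{T\log T}$ and $\sqrt{(\log T)/T}$. Between the new window and the
old one, rolling-origin calibration is minimax among all equally stable
threshold rules.
\end{abstract}

\section{Introduction}

A conformal interval is valid in finite samples because the rank of the test
score among exchangeable scores is uniform \citep{VGS05}. Forecast errors are
dependent and their distribution moves over time, so forecasters commonly
calibrate on a rolling window of $m$ recent errors. \citet[Theorem~2]{H26}
bounds the resulting coverage error by a quantity of order
\begin{equation}\label{eq:old}
  m^{-1/2}+L(m/T)^\beta+r_T+\eta_T .
\end{equation}
Here $T$ is the forecast origin, $(L,\beta)$ describe the drift of the marginal
score distributions, and $(r_T,\eta_T)$ measure the cost of fitting the
forecaster. That theorem assumes densities bounded above and below, together
with a Bahadur representation derived for strong mixing coefficients
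$O(g^{-a})$ with $a>2$.

The first term in \eqref{eq:old} is the size of the fluctuations of the
empirical quantile. Coverage averages over those fluctuations, so one may hope
that they largely cancel. The usual reason for such cancellation is a symmetry
of the joint law, either exchangeability or stationarity, and the present model
has neither. We show that the cancellation occurs nonetheless, and we find the
exact order of what remains.

\paragraph{Relation to existing work.}
The closest result is that of \citet{BP26}. For \emph{stationary, absolutely
regular} scores with coefficients $b(g)$, they bound the coverage loss by
$\min_g\{g/(m+1)+2b(g)\}$. Their proof switches two segments of the series.
Their general switch-coefficient bound is valid for any process, but the
switch coefficients can be large for a nonstationary process even when its
marginals are identical and its dependence has finite range. They also show
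that each value of their bound is attained, up to constants, by some
stationary process. Our lower bound prescribes the whole decay profile.
For \emph{independent} scores, \citet{BCRT23} bound the error by $O(1/m)$ plus
an average drift in total variation. \citet{OORR24} obtain rates near
$m^{-1/2}$ under absolute regularity, and \citet{RGC26} treat stationary mixing
scores through a Berry--Esseen theorem for quantiles. For stationary scores
under physical dependence, \citet{ZCW26} prove the rate $m^{-1/3}$, and the rate
$m^{-1/2}$ when conditional densities are bounded. Conditional coverage, a
different criterion, is studied by \citet{LRC26} and \citet{HY26}. We know of no
earlier bound faster than $m^{-1/2}$ for mixing scores whose drift is
controlled only through their marginals.

This paper gives (i) a coverage-error decomposition for arbitrary continuous
marginals and arbitrary strong mixing coefficients (Theorem~\ref{thm:main});
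(ii) a matching lower bound, and hence the coverage-optimal window
(Theorem~\ref{thm:sharp} and Corollary~\ref{cor:window}); (iii) a minimax bound
over all stable threshold rules (Theorem~\ref{thm:minimax}); and (iv) the rate
$(\log m)/m$ under geometric physical dependence (Corollary~\ref{cor:physical}).
Section~\ref{sec:method} fixes notation, Section~\ref{sec:main} contains these
results, and Section~\ref{sec:conclusion} lists what is left open. The two
propositions behind Theorem~\ref{thm:main} are proved in
Appendices~\ref{app:bias} and~\ref{app:test}.

\section{Rolling-origin conformal prediction}\label{sec:method}

\subsection{The base method}

Fix a horizon $h\ge1$ and a level $p=1-\alpha\in(0,1)$. The score at origin $t$
is $\hat S_t=|Y_{t+h}-\hat Y_{t+h|t}|$. At time $T$, the last $m$ observed scores
have origins in $\mathcal W=\{T-h-m+1,\dots,T-h\}$. Let $\hat q$ be the $k$th
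smallest of them, where $k=\lceil pm\rceil$. The prediction interval is
$\hat Y_{T+h|T}\pm\hat q$, and its coverage error is
\[
  \Del:=\bigl|\Prob(\hat S_T\le\hat q)-p\bigr| .
\]
Theorem~\ref{thm:main} holds, with the same proof, for any $m$ consecutive
origins before $T$. In particular it covers the indexing $\{T-m,\dots,T-1\}$ of
\citet{H26}, which agrees with ours when $h=1$.

\subsection{Oracle decomposition}

Let $S^o_t$ be oracle scores, such as the absolute errors of the true
conditional mean. Any real random variables satisfying the assumptions below
may be used. Write $F_t$ for the distribution function of $S^o_t$, and put
\[
  \bar F:=\frac1m\sum_{t\in\mathcal W}F_t,\qquad
  \delta:=\sup_x|F_T(x)-\bar F(x)|,\qquad
  \omega(r):=\sup_x\{F_T(x+r)-F_T(x)\}.
\]
The proofs measure scores in units of ranks:
\begin{equation}\label{eq:Z}
  Z_j:=m\bar F(S^o_{T-h-m+j})\quad(1\le j\le m),\qquad W:=mF_T(S^o_T).
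\end{equation}
If the $F_t$ are continuous, the probability integral transform, applied to
$F_T$ and to the mixture $\bar F$, shows that
\begin{equation}\label{eq:unif}
  W\text{ is uniform on }[0,m],\qquad
  \sum_{j=1}^m\Prob(Z_j\le x)=x\quad(0\le x\le m).
\end{equation}
The individual $Z_j$ may be far from uniform, and ties among them are allowed.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The main theorem uses three conditions. The first takes the place of two-sided
density bounds.

\begin{assumption}[Continuity]\label{ass:cont}
$F_t$ is continuous for every $t\in\mathcal W\cup\{T\}$.
\end{assumption}

The second attaches a time scale to the dependence. Let $\alpha_h(g)$ be the
supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over all $t$, all
$A\in\sigma(S^o_s:s\le t)$ and all $B\in\sigma(S^o_s:s\ge t+g)$.

\begin{assumption}[Weak dependence]\label{ass:mix}
For some $\eps\in(0,1]$ and some integer $\tau\in[1,m]$,
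\begin{equation}\label{eq:mix}
  \alpha_h(g)\le\ab(g):=\frac\tau m\Bigl(\frac\tau g\Bigr)^{\eps}
  \qquad\text{for all integers }\tau\le g\le m .
\end{equation}
\end{assumption}

No process is excluded, since $\tau=m$ always qualifies, and any mixing rate
$\alpha_h(g)\to0$ permits $\tau=o(m)$. If $\alpha_h(g)=O(g^{-a})$, one can take
$\eps=\min(a,1)$ and $\tau=O(m^{1/(a+1)})$. Geometric mixing permits
$\tau=O(\log m)$. The third condition is the one used by \citet{H26}.

\begin{assumption}[Forecast-estimation error]\label{ass:est}
With probability at least $1-\eta_T$, we have $|\hat S_t-S^o_t|\le r_T$ for all
$t\in\mathcal W\cup\{T\}$.
\end{assumption}

A model for the drift is needed only to choose the window.

\begin{assumption}[Local stationarity]\label{ass:ls}
For some $L>0$ and $\beta\in(0,1]$, we have
$\sup_x|F_t(x)-F_s(x)|\le L(|t-s|/T)^\beta$ for all $s,t\le T$.
\end{assumption}

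For $\beta>1$, the triangle inequality makes this condition equivalent to the
case $\beta=1$ with constant $LT^{1-\beta}$. Larger exponents therefore need no
separate treatment.

\subsection{The bias of the calibration quantile}

Call a random vector $(Z_1,\dots,Z_m,W)\in[0,m]^{m+1}$ \emph{admissible} if it
satisfies \eqref{eq:unif} and its strong mixing coefficients, in the order
written, obey \eqref{eq:mix}. Under Assumptions~\ref{ass:cont}
and~\ref{ass:mix} the vector \eqref{eq:Z} is admissible. Admissibility is
preserved when every coordinate is reflected by $x\mapsto m-x$.

The order statistic $Z_{(k)}$ can fluctuate on the scale $\sqrt{\tau m}$. Our
principal technical result says that its bias is only of order $\tau$.
Throughout, $C_\eps$ denotes a constant depending on $\eps$ alone.

\begin{proposition}[Bias of order statistics]\label{prop:bias}
For every admissible vector and every $1\le k\le m$,
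\[
  |\E Z_{(k)}-k|\le C_\eps\tau .
\]
\end{proposition}

This would settle the coverage question if the test score were independent of
the window. A bound on its marginal density does not control its dependence on
the threshold, so a second argument is needed.

\begin{proposition}[Dependent test score]\label{prop:test}
For every admissible vector, every $1\le k\le m$ and every $d\ge0$,
\[
  \Prob(W\le Z_{(k)}+d)\le\frac{\E Z_{(k)}+d+C_\eps\tau}{m}.
\]
\end{proposition}

\subsection{Coverage-error decomposition}

\begin{theorem}[Coverage error]\label{thm:main}
Under Assumptions~\ref{ass:cont}--\ref{ass:est},
\begin{equation}\label{eq:main}
  \Del\le
  \underbrace{C_\eps\,\frac\tau m}_{\text{\rm(I) dependence}}
  +\underbrace{\sup_x|F_T(x)-\bar F(x)|}_{\text{\rm(II) drift}}
  +\underbrace{\omega(2r_T)+\eta_T}_{\text{\rm(III) estimation}} .
\end{equation}
Under Assumption~\ref{ass:ls}, Term~{\rm(II)} is at most
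$L\{(m+h-1)/T\}^\beta$. If $F_T$ has a density bounded by $\bar f$,
Term~{\rm(III)} is at most $2\bar fr_T+\eta_T$.
\end{theorem}

\begin{proof}
Let $\hat q^o$ be the $k$th smallest oracle score in the window, so that
$Z_{(k)}=m\bar F(\hat q^o)$. On the event in Assumption~\ref{ass:est} we have
$|\hat q-\hat q^o|\le r_T$. Hence
\[
  \Prob(S^o_T\le\hat q^o-2r_T)-\eta_T
  \le\Prob(\hat S_T\le\hat q)
  \le\Prob(S^o_T\le\hat q^o+2r_T)+\eta_T .
\]
Put $d=m\{\delta+\omega(2r_T)\}$, so that
$|mF_T(\hat q^o\pm2r_T)-Z_{(k)}|\le d$. The two propositions give
\[
  \Prob(S^o_T\le\hat q^o+2r_T)\le\Prob(W\le Z_{(k)}+d)
  \le\frac{k+d+C_\eps\tau}m .
\]
Applied to the reflected vector at rank $m+1-k$, they give
\[
  \Prob(S^o_T>\hat q^o-2r_T)\le\Prob(W\ge Z_{(k)}-d)
  \le\frac{m+1-k+d+C_\eps\tau}m .
\]
Since $|k-pm|\le1\le\tau$, this proves \eqref{eq:main}. The last two assertions
follow from the definitions.
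\end{proof}

\begin{remark}[Comparison with the earlier bound]
The quantile-noise term of \citet{H26} is at least
$\{(1/4+8A_h(m))/m\}^{1/2}$, where $A_h(m)=\sum_{g<m}(1-g/m)\alpha_h(g)$. As
$\alpha_h$ is nonincreasing and at most $1/4$, we have
$g\alpha_h(g)\le1/4+2A_h(m)$ for $g\le m$. Assumption~\ref{ass:mix} thus holds
with $\eps=1$ and $\tau=\min\{m,\lceil\sqrt{m(1/4+2A_h(m))}\rceil\}$. So for
every mixing sequence, Term~(I) can be taken no larger than an absolute
constant times that noise term.
\end{remark}

\begin{remark}[Local regularity suffices]
Let $0<\kappa\le1$. The decomposition in the proof of
Lemma~\ref{lem:tail}(a), with the Chebyshev and Markov inequalities, gives
$\Prob(|\bar F(\hat q^o)-p|>\kappa)\le24\tau/(\kappa^2m)$. At this additional
cost, $\delta+\omega(2r_T)$ may be replaced in the proof above by the supremum
of $|F_T(x\pm2r_T)-\bar F(x)|$ over $\{x:|\bar F(x)-p|\le\kappa\}$. A density
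bound near the target quantile is therefore enough.
\end{remark}

\subsection{Matching lower bound}

Let $\psi:\{1,2,\dots\}\to[0,\infty)$ be any envelope such that
$g^\eps\psi(g)$ is nonincreasing. Define
\[
  \tau_m:=\min\bigl\{m,\ \min\{g\ge1:\psi(g)\le g/m\}\bigr\}.
\]
Let $\mathcal P$ be the class of score arrays that have densities bounded by
$2$, satisfy Assumptions~\ref{ass:est} and~\ref{ass:ls} with given parameters,
and have $\alpha_h(g)\le\psi(g)$ for all $g\ge g_0$. The integer $g_0$ depends
only on $\alpha$ and is specified in the proof. As in a condition of the form
$\alpha_h(g)=O(g^{-a})$, a fixed number of initial lags is left free.

\begin{theorem}[Exact order of the coverage error]\label{thm:sharp}
There are $c>0$ and $m_0$ depending only on $\alpha$, and $C$ depending only on
$(\alpha,\eps,h)$, such that for $m_0\le m\le T-h$,
\[
  c\,\mathcal R\le\sup_{\mathcal P}\Del\le C\,\mathcal R,\qquad
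  \mathcal R:=\min\Bigl\{1,\ \frac{\tau_m}m+L\Bigl(\frac mT\Bigr)^\beta
  +r_T+\eta_T\Bigr\}.
\]
Undercoverage of order $\tau_m/m$ already occurs when all scores are uniform on
$[0,1]$ and the test score is independent of the calibration window.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} with
$\tau=\min\{m,\max(\tau_m,g_0)\}$. For the lower bound we give one example for
each term. Each is a forecasting problem, with $Y_{t+h}=S^o_t$, oracle forecast
zero and fitted forecast $S^o_t-\hat S_t$. In Steps 1--3 we take
$\hat S_t=S^o_t$.

\emph{Step 1: Indicators with an almost deterministic sum.}
Put $n_0=\lceil4/(p\alpha)\rceil$, $\ell_0=\lceil16(n_0+2)/(p^2\alpha)\rceil$
and $g_0=\max(2n_0,\ell_0)$, and let $m\ge\ell_0$. Define
\[
  \ell=\max(\tau_m-1,\ell_0),\qquad \gamma=\frac{p\alpha\ell}{8m},\qquad
  u=p\Bigl(1-\frac\gamma2\Bigr),\qquad p'=\frac u{1-\gamma}.
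\]
Then $\tau_m/2\le\ell\le m$, $p'\ge p(1+\gamma/2)$ and $1-p'\ge\alpha/2$.

Let $M_i=\lfloor in_0p'+U_i\rfloor$ for $i\ge0$, where the $U_i$ are
independent and uniform on $[0,1)$. The difference $M_i-M_{i-1}$ has mean
$n_0p'$ and lies within $2$ of its mean, hence in $[0,n_0]$. In the $i$th block
of $n_0$ consecutive indices, place $M_i-M_{i-1}$ ones uniformly at random and
zeros elsewhere, using independent randomness in different blocks. The
resulting indicators $I_j$ have mean $p'$, and their past and future are
independent at lags of at least $2n_0$. By the choice of $\ell_0$,
\begin{equation}\label{eq:count}
  \sum_{j=1}^mI_j\ge(m-n_0)p'-1\ge mp+\frac{mp\gamma}2-n_0-1\ge mp+1\ge k .
\end{equation}

\emph{Step 2: The dependence term.}
Cut $\{1,\dots,m\}$ into consecutive segments of length $\ell$, the last
possibly shorter. Mark each segment with probability $\gamma$, independently of
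everything else. Given the marks and the indicators, draw the calibration
scores independently. The $j$th score is uniform on
\[
  \begin{cases}
    (u,u+\gamma] &\text{if its segment is marked},\\
    (0,u] &\text{if its segment is unmarked and }I_j=1,\\
    (u+\gamma,1] &\text{otherwise}.
  \end{cases}
\]
Each score is then uniform on $[0,1]$. Let all scores outside the window be
independent uniforms, independent of the window.

Consider a past and a future separated by a lag $g\ge g_0$. At most one segment
meets both, and they are independent given its mark. Hence
$\alpha_h(g)\le\gamma$, and $\alpha_h(g)=0$ if also $g\ge\ell$. If
$g_0\le g<\ell$, then $\ell=\tau_m-1$ and
$\psi(g)\ge\psi(\ell)>\ell/m\ge\gamma$. The array therefore lies in
$\mathcal P$.

By \eqref{eq:count}, we always have $\hat q\le u+\gamma$, and $\hat q\le u$ when
no segment is marked. Some segment is marked with probability at most
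$2m\gamma/\ell\le p/4$. The coverage is thus
\[
  \E\hat q\le u+p\gamma/4=p-p\gamma/4\le p-c\,\tau_m/m .
\]

\emph{Step 3: The drift term.}
Take independent scores with
\begin{equation}\label{eq:tilt}
  F_t(x)=x+d_t\,x(1-x),\qquad0\le x\le1,
\end{equation}
where $d_t=\min\{1/2,L((T-t)/T)^\beta\}$. This array lies in $\mathcal P$. The
average $\bar d$ of the $d_t$ over the window is at least
$\frac14\min\{1,L(m/T)^\beta\}$. For $m\ge m_0$, Chebyshev's inequality places
$\bar F(\hat q)$ in $[p/2,(1+p)/2]$ with probability at least $1/2$, so
$\E[\hat q(1-\hat q)]\ge c$. By Proposition~\ref{prop:bias} with $\tau=\eps=1$,
the coverage is
\[
  \E\hat q=\E\bar F(\hat q)-\bar d\,\E[\hat q(1-\hat q)]\le p+C/m-c\bar d .
\]
Step 2 gives $\sup_{\mathcal P}\Del\ge c/m$, so the term $C/m$ can be absorbed.
This leaves $\sup_{\mathcal P}\Del\ge c\bar d$.

\emph{Step 4: The estimation term.}
Take independent uniform scores, for which the coverage is
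$\E\hat q=k/(m+1)\ge p/2$. Now change only the fitted test score, to
$\hat S_T=S^o_T+r_T+\mathbf 1_B$, where $B$ is an independent event of
probability $\eta_T$. The coverage becomes $(1-\eta_T)\E(\hat q-r_T)_+$. This is
lower by at least $\max\{\min(r_T,1),\eta_T\}\,p/2$, so one of the two arrays
has an error of at least half that amount.

The largest of the bounds from Steps 2--4 is at least $c\mathcal R$.
\end{proof}

All these examples have densities between $1/2$ and $3/2$ on $(0,1)$. Restoring
a lower bound on the density would therefore not improve the rate.

\subsection{Optimal calibration window}

Because the bounds match, minimising $\mathcal R$ over $m$ minimises the
worst-case error itself, up to constants.

\begin{corollary}[Optimal window]\label{cor:window}
Fix $\alpha,h,L,\beta$ and an envelope in Table~\ref{tab:rates}, and let
$T\to\infty$. If $r_T+\eta_T$ is at most of the order in the last column, then
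$\min_{m_0\le m\le T-h}\sup_{\mathcal P}\Del$ has exactly that order. It is
attained at $m\asymp m^\star$.
\end{corollary}

\begin{proof}
The three envelopes give $\tau_m\asymp1$, $\log m$ and $m^{1/(a+1)}$,
respectively. Balance $\tau_m/m$ against $(m/T)^\beta$ in
Theorem~\ref{thm:sharp}.
\end{proof}

\begin{table}[ht]
\centering
\caption{Exact orders under H\"older-$\beta$ drift, for any $A>0$ and $a>0$.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
Envelope $\psi(g)$ & Term (I) & Window $m^\star$ & Coverage error\\
\midrule
$0$ & $m^{-1}$ & $T^{\beta/(\beta+1)}$ & $T^{-\beta/(\beta+1)}$\\
$Ae^{-ag}$ & $m^{-1}\log m$ & $(T^\beta\log T)^{1/(\beta+1)}$
  & $(T^{-1}\log T)^{\beta/(\beta+1)}$\\
$Ag^{-a}$ & $m^{-a/(a+1)}$ & $T^{\beta(a+1)/(a+\beta+a\beta)}$
  & $T^{-a\beta/(a+\beta+a\beta)}$\\
\bottomrule
\end{tabular}
\end{table}

For every $a>1$, the last row improves on the rate $T^{-\beta/(2\beta+1)}$ of
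\citet{H26} by a power of $T$. For every $a<1$, it improves by a power of $T$
on the rate $T^{-a\beta/(a+2\beta)}$ given there for slow mixing. At $a=1$ it
removes a logarithm.

\subsection{Minimax lower bound for stable rules}

Theorem~4 of \citet{H26} asserts that no procedure has worst-case coverage
error of smaller order than $T^{-\beta/(2\beta+1)}$. That statement cannot hold
as written. A rule that reports the whole line with probability $p$, and the
empty set otherwise, has error zero. Excluding such rules does not rescue the
proof, since its two hypotheses have independent scores and
Theorem~\ref{thm:main} gives error $O(T^{-\beta/(\beta+1)})$ under both.

A valid lower bound emerges once the variability of the rule is limited. Let
$r_T=\eta_T=0$. A \emph{threshold rule} $\tilde q$ is a measurable function of
the scores with origins $t\le T-h$ and of independent randomness. Under the law
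$P_0$ of independent uniform scores, its realised coverage is
$Q=\min\{1,\max(0,\tilde q)\}$. Call the rule \emph{$m$-stable} if
$\operatorname{Var}_0Q\le1/m$. Rolling-origin calibration with window $m$ is
$m$-stable, since $Q$ then has the $\mathrm{Beta}(k,m+1-k)$ law. The following
proof uses the change-of-expectation method of \citet{BL96} and \citet{DS23}.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
There are $c>0$ and $m_0$, depending only on $\alpha$, with the following
property. If $m_0\le m\le T-h$ and $L^2m^{2\beta+1}\le T^{2\beta}$, then every
$m$-stable rule satisfies
\[
  \sup_{\mathcal P}|\Prob(S^o_T\le\tilde q)-p|\ge cL(m/T)^\beta .
\]
If also $\tau_m/m=O(L(m/T)^\beta)$, rolling-origin calibration with window $m$
is minimax, up to constants, among $m$-stable rules.
\end{theorem}

\begin{proof}
Since $L(m/T)^\beta\le m^{-1/2}\le1$, we may assume
$|\E_0Q-p|\le p\alpha/4$. Then
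$\E_0[Q(1-Q)]\ge3p\alpha/4-1/m\ge p\alpha/2$.

Put $\kappa=(p\alpha/6)^2$. Let $P_1\in\mathcal P$ have independent scores with
laws \eqref{eq:tilt}, where now
$d_t=\frac L2\{(\kappa m-(T-t))_+/T\}^\beta$. At most $\kappa m$ observed scores
are perturbed, and $md_T^2\le1$. The $\chi^2$ divergence between the laws of
the observations is therefore
\[
  \prod_{t\le T-h}(1+d_t^2/3)-1\le\kappa md_T^2 .
\]
The coverage under $P_1$ is $\E_1G$, where $G=Q+d_TQ(1-Q)$ is a
$\frac32$-Lipschitz function of $Q$. By the Cauchy--Schwarz inequality and
stability,
\[
  |\E_1G-\E_0G|\le(\kappa md_T^2)^{1/2}\cdot\tfrac32m^{-1/2}=p\alpha d_T/4 .
\]
Hence $\E_1G-\E_0Q\ge p\alpha d_T/4$. One of the two coverages thus differs from
$p$ by at least $p\alpha d_T/8$, and $d_T\ge\kappa L(m/T)^\beta/2$. The final
assertion follows from Theorem~\ref{thm:sharp}.
\end{proof}

Windows between $m^\star$ and $T^{2\beta/(2\beta+1)}$ thus trade coverage error
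against stability at the best possible rate. The window of \citet{H26} is the
long end of this range.

\subsection{Coverage under physical dependence}

Suppose that $S^o_t=G_t(\varepsilon_t,\varepsilon_{t-1},\dots)$, with
independent innovations and arbitrary measurable maps $G_t$, as in the
framework of \citet{Wu05}. Let $S^{(g)}_t$ be obtained by replacing
$\varepsilon_{t-g},\varepsilon_{t-g-1},\dots$ with independent copies, drawn
afresh for each $t$.

\begin{corollary}[Geometric physical dependence]\label{cor:physical}
Let Assumptions~\ref{ass:cont} and~\ref{ass:est} hold, and let $F_T$ have a
density bounded by $\bar f$. If $\sup_t\E|S^o_t-S^{(g)}_t|\le Ae^{-ag}$ for all
$g$, with $a>0$, then for $m\ge2$,
\[
  \Del\le C(A,a,\bar f)\,\frac{\log m}m+\delta+2\bar fr_T+\eta_T .
\]
\end{corollary}

\begin{proof}
Take $g=\lceil3a^{-1}\log m\rceil$. The claim is trivial if $g>m$. Otherwise,
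$(S^{(g)}_t)$ has marginals $F_t$ and satisfies Assumption~\ref{ass:mix} with
$\tau=g$ and $\eps=1$. By Markov's inequality and a union bound, it satisfies
Assumption~\ref{ass:est} with $(r_T+1/m,\ \eta_T+2A/m)$. Use it as the oracle
sequence in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The marginal coverage of a rolling window is governed by the bias of the
calibration quantile. Under strong mixing that bias has worst-case order
$\tau_m/m$, however the joint laws change over time. With summable polynomial
or geometric mixing, the coverage-optimal window is accordingly shorter, and
its error smaller, than a bound based on fluctuations suggests.

Three limitations remain. The constant $C_\eps$ has not been optimised and is
not suitable for numerical certification. The results concern marginal coverage
at a deterministic window. Finally, Theorem~\ref{thm:minimax} leaves open the
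best error of rules that are less stable than the window $m^\star$.

\appendix

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

\subsection{Notation and overview}

Fix an admissible vector. Its mixing coefficients vanish beyond lag $m$, so
they are at most $\ab(g)$ for every integer $g\ge\tau$. We use the formula for
$\ab$ at real arguments too. Constants $c$ and $C$, and those implied by
$O(\cdot)$, depend only on $\eps$ unless indicated. We repeatedly use the
covariance inequality of \citet{I62}: if the bounded complex variables $U$ and
$V$ are determined by a past and a future separated by a lag of at least
$g\ge\tau$, then
\begin{equation}\label{eq:cov}
  |\E[UV]-\E U\,\E V|\le16\,\ab(g)\|U\|_\infty\|V\|_\infty .
\end{equation}

For $x\in[0,m]$ and an interval $J$ of indices in $\{1,\dots,m\}$, define
\begin{gather*}
  N(x)=\sum_{j=1}^m\Ind{Z_j\le x},\qquad
  D_J(x)=\sum_{j\in J}\bigl(\Ind{Z_j\le x}-\Prob(Z_j\le x)\bigr),\\
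  s_J(x)=\max_{J'\subset J}\E|D_{J'}(x)| .
\end{gather*}
The maximum runs over subintervals, and $s_\emptyset=0$. We drop the subscript
when $J=\{1,\dots,m\}$, so that $N(x)=x+D(x)$. The scale $s_J$ is at most $|J|$
and is subadditive under concatenation of intervals.

The proof compares the rank of $Z_j$ with the rank of an independent copy of
$Z_j$. As in \citet{BP26}, we use the fact that deleting a few neighbours of $j$
changes ranks only slightly. The difficulty is that strong mixing does not
decouple $Z_j$ from an arbitrary function of its past and future together. It
does decouple products, by \eqref{eq:cov}, and a \emph{smooth} function of the
rank is a superposition of products. Steps 1--3 show that $N(x)$ is spread out
on its own scale $s(x)$, whatever that scale may be. Step 4 uses this to smooth
the rank at little cost. Step 5 decouples, and Step 6 assembles the bound.

\subsection{Step 1: Increment and tail bounds}

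\begin{lemma}\label{lem:tail}
Let $J$ be an interval and $x,y\in[0,m]$.
\begin{enumerate}
\item[(a)] Both $\E|D_J(x)-D_J(y)|$ and $|s_J(x)-s_J(y)|$ are at most
$\sqrt{2\tau|x-y|}+2\tau$.
\item[(b)] For $q\ge4$ and $r>0$,
\[
  \Prob(|D_J(x)|\ge r)\le
  C_q\Bigl\{\Bigl(\frac{s_J(x)+\tau}r\Bigr)^q
  +\Bigl(\frac\tau r\Bigr)^{1+\eps}\Bigr\}.
\]
In particular, this probability is at most $C\{(s_J(x)+\tau)/r\}^{1+\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_t=\sigma(Z_j:j\le t)$, which is trivial for $t\le0$.

(a) Suppose $y\le x$. Let $\xi_j$ be the centred indicator of $\{y<Z_j\le x\}$,
and put $\zeta_j=\E[\xi_j\mid\mathcal F_{j-\tau}]$. Then
$\E|\zeta_j|=2\E[\xi_j\Ind{\zeta_j>0}]\le2\tau/m$. The variables
$\xi_j-\zeta_j$ are orthogonal at lags of at least $\tau$, and their second
moments sum to at most $x-y$ by \eqref{eq:unif}. Therefore
\[
  \E\Bigl(\sum_{j\in J}(\xi_j-\zeta_j)\Bigr)^2\le2\tau(x-y),\qquad
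  \E\sum_{j\in J}|\zeta_j|\le2\tau .
\]
This proves the first bound. Applying it to every subinterval proves the second.

(b) Take $y=0$ above and suppress $x$. For $t\in J$,
\[
  D_{J\cap[1,t]}=\E[D_J\mid\mathcal F_t]
  -\sum_{j\in J,\,j>t}\E[\xi_j\mid\mathcal F_t],
\]
and $\E[\xi_j\mid\mathcal F_t]=\E[\zeta_j\mid\mathcal F_t]$ for $j\ge t+\tau$.
Thus $|D_{J\cap[1,t]}|$ is dominated by the martingale
$\E[\,|D_J|+\tau+\sum_j|\zeta_j|\mid\mathcal F_t]$, whose mean is at most
$s_J+3\tau$. Put $O_J=\max_{J'\subset J}|D_{J'}|$ and $\Pi(r)=\Prob(O_J>r)$.
Doob's inequality gives $\Pi(r)\le6(s_J+\tau)/r$.

We improve this by the squaring argument of \citet{HJ74}. Cut $J$ into
consecutive blocks of integer length $g\ge\tau$, the last possibly shorter. Let
$A_i$ be the event that $i$ is the first index for which the union $J'$ of the
first $i$ blocks has $O_{J'}>g$. Let $J_i$ be the part of $J$ after block $i+1$.
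On $A_i$ we have $O_J\le3g+O_{J_i}$. At most $m/g$ of the $J_i$ are nonempty, so
\[
  \Pi(4g)\le\sum_i\Prob(A_i,\ O_{J_i}>g)
  \le\Pi(g)^2+\frac mg\,\ab(g)=\Pi(g)^2+(\tau/g)^{1+\eps}.
\]
With $g_*=\lceil6\cdot4^q(s_J+\tau)\rceil$, we have $\Pi(g)\le4^{-q}$ for all
$g\ge g_*$. Induction on $i$ now gives
$\Pi(4^ig_*)\le4^{-qi}+32\{\tau/(4^ig_*)\}^{1+\eps}$. The claim follows by
monotonicity for $r>g_*$, and it is trivial for $r\le g_*$.
\end{proof}

\subsection{Step 2: Characteristic functions}

The next lemma needs no lower bound on a variance. Blocks are chosen by the
size of their sums, as is done for nonstationary arrays by \citet{Haf21}. The
expansion over gaps is in the spirit of \citet{T80}.

\begin{lemma}\label{lem:cf}
There is $c_0=c_0(\eps)\in(0,1/2]$ such that, for all $J$, all $x$ and
$0<|\theta|\le c_0/\tau$,
\[
  |\E e^{\ii\theta D_J(x)}|\le Ce^{-c|\theta|s_J(x)}+C\ab(1/|\theta|).
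\]
\end{lemma}

\begin{proof}
\emph{One block.} Suppress $x$. Suppose that $v\ge\tau$ and that an interval $B$
satisfies $\E|D_B|\ge v$ and $s_B\le4v$. Let $X=(D_B-D_B')/v$, where $D_B'$ is an
independent copy of $D_B$. Jensen's inequality gives $\E|X|\ge1$, and
Lemma~\ref{lem:tail}(b) gives $\Prob(|X|\ge r)\le Cr^{-1-\eps}$. Hence there is
$K=K(\eps)\ge1$ with $\E[|X|\Ind{|X|>K}]\le1/4$. It follows that
$\Prob(1/4\le|X|\le K)\ge1/(2K)$. For $|\theta|=1/(Kv)$ we obtain
\[
  1-|\E e^{\ii\theta D_B}|^2=\E[1-\cos(X/K)]\ge\frac{1-\cos(1/(4K))}{2K}.
\]
So $|\E e^{\ii\theta D_B}|\le1-4\kappa$ for some
$\kappa=\kappa(\eps)\in(0,1/8]$.

\emph{Partition.} Put $c_0=\kappa/(2K)$. Given $\theta$, set $v=1/(K|\theta|)$
and $g=\lfloor\kappa v\rfloor$. Then $\tau\le g\le v$, $|\theta|g\le\kappa$ and
$\ab(g)\le C\ab(1/|\theta|)$. Split $J$ from left to right into
$B_1,G_1,\dots,B_{n-1},G_{n-1},B_n$ as follows. For $l<n$, the block $B_l$ is the
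shortest initial segment of what remains with $\E|D_{B_l}|\ge v$, and the gap
$G_l$ consists of the next $g$ indices. When a block and a full gap no longer
fit, the possibly empty remainder is $B_n$.

For $l<n$, every initial segment $B$ of $B_l$ has $\E|D_B|\le v+1\le2v$, so
$s_{B_l}\le4v$. Likewise $s_{B_n}\le5v$. Subadditivity gives $s_J\le5vn$, that
is, $n\ge c|\theta|s_J$.

\emph{Recursion.} Put $A_l=e^{\ii\theta D_{B_l}}$ and
$E_l=e^{\ii\theta D_{G_l}}-1$, so that $|E_l|\le\kappa$. Let $P_0=1$ and
$P_l=A_1(1+E_1)A_2\cdots(1+E_{l-1})A_l$. Expanding the gap factors from the
right gives
\[
  P_l=P_{l-1}A_l+\sum_{r=2}^lP_{l-r}\,A_{l-r+1}E_{l-r+1}\cdots A_{l-1}E_{l-1}A_l .
\]
In each term, $P_{l-r}$ is either constant or separated from the other factors
by a gap. With $f_l=|\E P_l|$, inequality \eqref{eq:cov} yields
\[
  f_l\le|\E A_l|\,f_{l-1}+\sum_{r=2}^l\kappa^{r-1}f_{l-r}+32\ab(g).
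\]
For $l<n$ we have $|\E A_l|\le1-4\kappa$. Since
$\sum_{r\ge2}\{\kappa/(1-\kappa)\}^{r-1}\le2\kappa$, induction gives
$f_l\le(1-\kappa)^l+16\ab(g)/\kappa$ for $l<n$. One more step, using
$|\E A_n|\le1$, gives $f_n\le C(1-\kappa)^n+C\ab(g)$.
\end{proof}

\subsection{Step 3: An occupation bound}

The following lemma bounds the length of the set on which $N$ is near a given
level. The case $R=0$ is used in this appendix, and the case $R>0$ in
Appendix~\ref{app:test}.

\begin{lemma}\label{lem:occ}
Let $w\ge\tau$ be an integer and let $y,R\in[0,m]$. Define
$E_x=\{|N(x)-y|\le w,\ N(x+R)-N(x)\le w\}$. Then
\[
  \int_0^{m-R}\Prob(E_x)\,dx\le Cw(1+R/w)^{-\eps/8}+C\tau(\tau/w)^\eps .
\]
\end{lemma}

\begin{proof}
Put $\sigma(x)=s(x)+w$ and $r=|x-y|$. For fixed $x$, we split $\{1,\dots,m\}$
into consecutive intervals $J_1,G,J_2$. If $s(x)\le6w$, take $G=J_2=\emptyset$.
Otherwise let $J_1$ be the shortest initial segment with
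$s_{J_1}(x)\ge s(x)/3$, and let $|G|=w$. In this second case subadditivity
gives $s_{J_2}(x)\ge2s(x)/3-1-w\ge s(x)/3$.

We claim that every event $A$ determined by the variables in just one of $J_1$
and $J_2$ satisfies
\begin{equation}\label{eq:local}
  \Prob(A\cap E_x)\le C\frac w{\sigma(x)}\Prob(A)+C\ab(w).
\end{equation}
This is trivial if $s(x)\le6w$. Otherwise we use the method of \citet{E68}. The
function $\varphi(u)=2\int_{-1}^1(1-|t|)e^{\ii tu}\,dt$ is nonnegative and is at
least $1$ on $[-1,1]$. Put $w'=w/c_0\ge2w$. On $E_x$ we have
$|D_{J_1}(x)+D_{J_2}(x)+x-y|\le w'$. Let $J$ be the one of $J_1,J_2$ that does not
determine $A$. Bounding the indicator of $E_x$ by $\varphi$ and applying
\eqref{eq:cov} across $G$, we obtain
\[
  \Prob(A\cap E_x)\le2\int_{-1}^1
  \bigl\{\Prob(A)\,|\E e^{\ii tD_J(x)/w'}|+16\ab(w)\bigr\}\,dt .
\]
Lemma~\ref{lem:cf} now gives \eqref{eq:local}.

We apply \eqref{eq:local} in two ways. First, suppose $r\ge4\sigma(x)$. Then
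$E_x$ forces $|D_{J_i}(x)|\ge(r-2w)/2\ge r/4$ for $i=1$ or $i=2$. By
Lemma~\ref{lem:tail}(b), each of these events has probability at most
$C(\sigma(x)/r)^{1+\eps}$.

Second, suppose $R\ge8w$. For some nonrandom $i$, the expected number of
$j\in J_i$ with $x<Z_j\le x+R$ is at least $(R-w)/2$. On $E_x$ the actual number
is at most $w$, so $|D_{J_i}(x+R)-D_{J_i}(x)|\ge R/4$. By
Lemma~\ref{lem:tail}(a), this has probability at most $C(w/R)^{1/2}$.

Taking $A$ to be the whole space in the remaining cases, we conclude that
\begin{align*}
  \Prob(E_x)&\le C\frac w{\sigma(x)}
  \min\Bigl\{\Bigl(1+\frac r{\sigma(x)}\Bigr)^{-1-\eps},
  \Bigl(1+\frac Rw\Bigr)^{-1/2}\Bigr\}+C\ab(w)\\
  &\le Cw\Bigl(1+\frac Rw\Bigr)^{-\eps/8}\Lambda(x)+C\ab(w),
\end{align*}
where $\Lambda(x)=\sigma(x)^{-1}(1+r/\sigma(x))^{-1-\eps/2}$. The second line
uses $\min(u,v)\le u^{1-\eps/4}v^{\eps/4}$ and
$(1+\eps)(1-\eps/4)\ge1+\eps/2$.

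Since $m\ab(w)=\tau(\tau/w)^\eps$, it remains to show that $\int\Lambda\le C$.
This is clear on the set where $\sigma(y)/2\le\sigma(x)\le2\sigma(y)$. Off that
set, Lemma~\ref{lem:tail}(a) gives
$\sigma(x)\le2|s(x)-s(y)|\le C(\sqrt{wr}+w)$. There we have $\Lambda\le1/w$ for
$r\le w$, and
$\Lambda\le\sigma(x)^{\eps/2}r^{-1-\eps/2}\le Cw^{\eps/4}r^{-1-\eps/4}$ for
$r>w$. Both bounds have integral at most $C$.
\end{proof}

Take $R=0$ and $w=\lceil v\rceil$, and sum over
$y\in(k+w\mathbb Z)\cap[0,m]$. This gives
\begin{equation}\label{eq:occ}
  \int_0^m\E\Bigl(1+\frac{|N(x)-k|}v\Bigr)^{-2}dx\le Cv
  \qquad\text{for all real }v\ge\tau .
\end{equation}

\subsection{Step 4: Localisation and smoothing}

Set $\sigma=s(k)+\tau$, $\lambda=\sigma/\tau$, $\nu=\eps/10$ and $q=1+1/\nu$. If
$r\ge\max(\tau,|x-k|/2)$, Lemma~\ref{lem:tail}(a) gives
$s(x)+\tau\le\sigma+4\sqrt{\tau r}$. Part (b) then gives
\begin{equation}\label{eq:tail}
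  \Prob(|D(x)|\ge r)\le C\{(\sigma/r)^q+(\tau/r)^{1+\eps}\}.
\end{equation}
Moreover,
\[
  \E Z_{(k)}=\int_0^m\Prob(N(x)<k)\,dx,\qquad
  \bigl|\Prob(N(x)<k)-\Ind{x<k}\bigr|\le\Prob(|D(x)|\ge|x-k|).
\]
Hence $|\E Z_{(k)}-k|\le C\sigma$, which proves the proposition when $\lambda$ is
bounded. From now on we assume $\lambda\ge\lambda_0(\eps)$, with $\lambda_0$
large.

Define
\[
  w=\tau\lambda^{1-\nu},\qquad n=\lceil\lambda^{1+\nu}\rceil,\qquad
  b=n\tau,\qquad \mathcal I=[k-b,k+b].
\]
Thus $w$ is somewhat smaller than $\sigma$, and $b$ is somewhat larger. Since
$s(0)=s(m)=0$, Lemma~\ref{lem:tail}(a) gives
$\min(k,m-k)\ge\tau(\lambda-3)^2/2\ge b$, so $\mathcal I\subset[0,m]$. The same
lemma gives $s(x)\ge\sigma/2$ on $\mathcal I$. The integral of the right side of
\eqref{eq:tail} over $r\ge b/2$ is at most
$C\sigma\lambda^{-\nu(q-1)}+C\tau\le C\tau$. Consequently
\begin{gather}
  \E Z_{(k)}=k-b+\int_{\mathcal I}\Prob(N(x)<k)\,dx+O(\tau),\label{eq:loc}\\
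  \E\bigl[|D(k\pm b)|\,\Ind{|D(k\pm b)|\ge b/2}\bigr]\le C\tau .\label{eq:ends}
\end{gather}

Fix an even real Schwartz function $\rho$ whose Fourier transform
$\hat\rho(t)=\int e^{-\ii tu}\rho(u)\,du$ equals $1$ on $[-1,1]$ and vanishes
outside $[-2,2]$. Put
\[
  H_v(y)=\int_{(y-k)/v}^\infty\rho(u)\,du,\qquad v_0=2\tau/c_0\le w .
\]
We have $|H_{v_0}(y)-\Ind{y<k}|\le C(1+|y-k|/v_0)^{-2}$. By \eqref{eq:occ},
replacing $\Prob(N(x)<k)$ with $\E H_{v_0}(N(x))$ in \eqref{eq:loc} costs
$O(\tau)$.

The Fourier transform of the Schwartz function $H_{v_0}-H_w$ has modulus
$|\hat\rho(v_0\theta)-\hat\rho(w\theta)|/|\theta|$. It vanishes unless
$1/w\le|\theta|\le c_0/\tau$. For $x\in\mathcal I$, Fourier inversion and
Lemma~\ref{lem:cf} therefore give
\[
  |\E(H_{v_0}-H_w)(N(x))|
  \le C\int_{1/w}^{c_0/\tau}
  \Bigl\{e^{-c\theta\sigma}+\frac\tau m(\tau\theta)^\eps\Bigr\}\frac{d\theta}\theta
  \le Ce^{-c\lambda^\nu}+C\frac\tau m .
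\]
The length of $\mathcal I$ is at most $\min(m,4\tau\lambda^{1+\nu})$, so this
bound integrates to $O(\tau)$. We have shown that
\begin{equation}\label{eq:smooth}
  \E Z_{(k)}=k-b+\E\int_{\mathcal I}H_w(N(x))\,dx+O(\tau).
\end{equation}

\subsection{Step 5: Decoupling a score from its rank}

Write $\rho=\rho_1-\rho_2$, where $\rho_2(u)=K/(1+u^2)$ and the absolute constant
$K$ is large enough that $\rho_1\ge0$. Let $H$ be either of the functions
$y\mapsto\int_{(y-k)/w}^\infty\rho_l$, for $l=1,2$. Then $H$ is bounded and
nonincreasing. Since $\rho_l(u)\le C/(1+u^2)$ and
$|\hat\rho_l(t)|\le Ce^{-|t|}$, we also have
\begin{gather}
  |H(y\pm2\tau)-H(y)|\le C\frac\tau w\Bigl(1+\frac{|y-k|}w\Bigr)^{-2},
  \label{eq:shift}\\
  H(y)-H(y')=\int(e^{\ii\theta y}-e^{\ii\theta y'})\,\Gamma(\theta)\,d\theta,
  \qquad|\Gamma(\theta)|\le\frac{Ce^{-w|\theta|}}{|\theta|}.\label{eq:fourier}
\end{gather}

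Let $x_i=k-b+i\tau$ for $0\le i\le2n$. For $1\le i\le2n$, put
$I_{ji}=\Ind{x_{i-1}<Z_j\le x_i}$ and $\mu_{ji}=\E I_{ji}$, so that
$\sum_j\mu_{ji}=\tau$. Define the counts with a neighbourhood of $j$ deleted:
\[
  N^-_{j,g}(x)=\sum_{l\le j-g}\Ind{Z_l\le x},\qquad
  N^+_{j,g}(x)=\sum_{l\ge j+g}\Ind{Z_l\le x},\qquad
  N_{j,g}=N^-_{j,g}+N^+_{j,g}.
\]

\begin{lemma}\label{lem:dec}
Let $y_i=x_{i-1}$ for all $i$, or $y_i=x_i$ for all $i$. For every real $z$,
\[
  \Bigl|\E\sum_{j=1}^m\sum_{i=1}^{2n}(I_{ji}-\mu_{ji})\,
  H\bigl(N_{j,\tau}(y_i)+z\bigr)\Bigr|\le C\tau .
\]
\end{lemma}

\begin{proof}
\emph{Telescoping and truncation.} Since $N_{j,g}=0$ for $g\ge m$,
\[
  H(N_{j,\tau}(y_i)+z)=H(z)+\sum_{g=\tau,2\tau,4\tau,\dots}
  \bigl\{H(N_{j,g}(y_i)+z)-H(N_{j,2g}(y_i)+z)\bigr\}.
\]
The constant $H(z)$ contributes zero. Let
$\chi^\pm_{j,g}=\Ind{N^\pm_{j,g}(k+b)-N^\pm_{j,g}(k-b)\le4b}$, and multiply the
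term indexed by $g$ by $\chi^-_{j,g}\chi^+_{j,g}$. This changes nothing unless
$M:=N(k+b)-N(k-b)$ exceeds $4b$. The terms in braces all have the same sign, so
their absolute values sum to at most $C$. The total cost of the truncation is
therefore at most $C\,\E[(M+2b)\Ind{M>4b}]$. On $\{M>4b\}$ we have
$\max_\pm|D(k\pm b)|>b$ and $M+2b\le6\max_\pm|D(k\pm b)|$. By \eqref{eq:ends},
the cost is $O(\tau)$.

\emph{Products of sequences of bounded variation.} For $U\in\mathbb C^{2n}$, put
$\|U\|=\max_i|U_i|+\sum_{i<2n}|U_{i+1}-U_i|$. This norm is submultiplicative.
Suppose that $U$ is determined by $(Z_l)_{l\le j-g}$ and $V$ by
$(Z_l)_{l\ge j+g}$, and that $\|U\|\le u$ and $\|V\|\le v$ for nonrandom $u,v$.
We claim that
\begin{equation}\label{eq:three}
  \Bigl|\E\sum_i(I_{ji}-\mu_{ji})U_iV_i\Bigr|\le Cuv\,\ab(g)\log^2(2n).
\end{equation}
Each logarithm is the familiar cost of triangular truncation \citep{KP70}.

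To prove \eqref{eq:three}, expand $U_i=\sum_{-n<r\le n}\hat U_re^{\ii\pi ri/n}$,
and expand $V$ in the same way. Summation by parts gives
$|\hat U_r|\le Cu/(1+|r|)$ and $|\hat V_r|\le Cv/(1+|r|)$. The sum in
\eqref{eq:three} equals $\sum_{r,r'}\hat U_rX_{r+r'}\hat V_{r'}$, where
$X_r=\sum_i(I_{ji}-\mu_{ji})e^{\ii\pi ri/n}$ is a centred function of $Z_j$
bounded by $2$. Apply \eqref{eq:cov} first to $\hat U_r$ and
$X_{r+r'}\hat V_{r'}$, and then to $X_{r+r'}$ and $\hat V_{r'}$. This bounds the
expectation of each term by
$64\ab(g)\|\hat U_r\|_\infty\|\hat V_{r'}\|_\infty$. Summing over $r$ and $r'$
proves the claim.

\emph{Summation.} Insert \eqref{eq:fourier} into each truncated term. The shift
$z$ only changes the phase of $\Gamma$. Suppressing $j$ and $y_i$, write
\[
  e^{\ii\theta N_g}-e^{\ii\theta N_{2g}}
  =(e^{\ii\theta N^-_g}-e^{\ii\theta N^-_{2g}})\,e^{\ii\theta N^+_g}
  +e^{\ii\theta N^-_{2g}}\,(e^{\ii\theta N^+_g}-e^{\ii\theta N^+_{2g}}).
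\]
As sequences in $i$, both $\chi^\pm_ge^{\ii\theta N^\pm_g}$ and
$\chi^\pm_ge^{\ii\theta N^\pm_{2g}}$ have norm at most $1+4b|\theta|$. The count
$N^\pm_g-N^\pm_{2g}$ is nondecreasing in $i$ and takes values in $[0,g]$, so
$\|e^{\ii\theta(N^\pm_g-N^\pm_{2g})}-1\|\le2g|\theta|$. Hence
\[
  \|\chi^\pm_g(e^{\ii\theta N^\pm_g}-e^{\ii\theta N^\pm_{2g}})\|
  \le2\min(1,g|\theta|)(1+4b|\theta|)\le2(g|\theta|)^{\eps/2}(1+4b|\theta|).
\]
By \eqref{eq:three}, the expectation of the truncated sum has modulus at most
\begin{align*}
  &Cm\log^2(2n)\sum_{g=\tau,2\tau,4\tau,\dots}\ab(g)
  \int(g|\theta|)^{\eps/2}(1+4b|\theta|)^2e^{-w|\theta|}\frac{d\theta}{|\theta|}\\
  &\qquad\le C\tau\log^2(2n)\Bigl(\frac bw\Bigr)^2\Bigl(\frac\tau w\Bigr)^{\eps/2}
  \le C\tau\,\lambda^{4\nu-(1-\nu)\eps/2}\log^2\lambda .
\end{align*}
The exponent of $\lambda$ is at most $-\eps/20$, so this is $O(\tau)$.
\end{proof}

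\subsection{Step 6: Assembly}

Let $\Xi=\int_{N(k-b)}^{N(k+b)}H(y)\,dy$. We have
$N(x_i)-N(x_{i-1})=\sum_jI_{ji}$ and $N-2\tau\le N_{j,\tau}\le N$. Since $H$ is
nonincreasing,
\[
  \sum_{j,i}I_{ji}H(N_{j,\tau}(x_i)+2\tau)\le\Xi
  \le\sum_{j,i}I_{ji}H(N_{j,\tau}(x_{i-1})).
\]
Take expectations and replace $I_{ji}$ by $\mu_{ji}$, using Lemma~\ref{lem:dec}.
Monotonicity and $\sum_j\mu_{ji}=\tau$ then give
\[
  \tau\sum_i\E H(N(x_i)+2\tau)-C\tau\le\E\Xi
  \le\tau\sum_i\E H(N(x_{i-1})-2\tau)+C\tau .
\]
These are Riemann sums of mesh $\tau$ for bounded monotone functions, so they
differ from the corresponding integrals by $O(\tau)$. By \eqref{eq:shift} and
\eqref{eq:occ}, removing the shifts $\pm2\tau$ from the integrals also costs
$O(\tau)$. Subtracting the resulting identities for $\rho_1$ and $\rho_2$, we
obtain
\begin{equation}\label{eq:rank}
  \E\int_{\mathcal I}H_w(N(x))\,dx=\E\Phi(N(k-b))-\E\Phi(N(k+b))+O(\tau),
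\end{equation}
where $\Phi(y)=\int_y^\infty H_w$.

The function $H_w(y)-\Ind{y<k}$ decays rapidly and, away from $y=k$, is odd
about $k$. Therefore $|\Phi(y)-(k-y)_+|\le Cw(1+|y-k|/w)^{-q}$. Consider the two
differences
\[
  \Phi(N(k-b))-\{b-D(k-b)\}\qquad\text{and}\qquad\Phi(N(k+b))-0 .
\]
When the corresponding $|D(k\mp b)|$ is less than $b/2$, the difference has
modulus at most $Cw(w/b)^q\le C\tau\lambda^{1-2\nu q}\le C\tau$. Otherwise it has
modulus at most $C|D(k\mp b)|$. By \eqref{eq:ends} and $\E D(k-b)=0$, the right
side of \eqref{eq:rank} equals $b+O(\tau)$. Substituting into \eqref{eq:smooth}
gives $\E Z_{(k)}=k+O(\tau)$. \qed

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

We approximate the threshold by statistics that depend on an increasingly
remote past. Inequality \eqref{eq:cov} requires successive approximations to be
close surely, and not only on average. We arrange this with an envelope, whose
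cost is controlled by Lemma~\ref{lem:occ}.

\paragraph{Step 1: Delayed thresholds.}
Put $w_i=2^i\tau$ and $R_i=2^{16i/\eps}w_i$, and let $i_*$ be the least $i\ge0$
with $w_i\ge m$. Let $Q_i$ be the $k$th smallest of $Z_1,\dots,Z_{m-w_i}$, with
$Q_i=m$ if fewer than $k$ variables remain. Set $Z_{(r)}=m$ for $r>m$. Then
\[
  Z_{(k)}\le Q_0\le\dots\le Q_{i_*}=m,\qquad Q_i\le Z_{(k+w_i)} .
\]
If $Z_{(k)}\le x$ and $Z_{(k+w_i)}>x+R_i$, then
$k\le N(x)\le N(x+R_i)<k+w_i$. For $R_i\le m$, Lemma~\ref{lem:occ} with $y=k$
therefore gives
\begin{align}
  \E(Q_i-Z_{(k)}-R_i)_+
  &\le\int_0^{m-R_i}\Prob(Z_{(k)}\le x,\ Z_{(k+w_i)}>x+R_i)\,dx\notag\\
  &\le C\tau(2^{-i}+2^{-\eps i}).\label{eq:spacing}
\end{align}
For $R_i>m$ the left side is zero.

\paragraph{Step 2: The envelope.}
Define $\tilde Q_i=\max_{i\le l\le i_*}(Q_l-R_l)$. This variable is determined by
$Z_1,\dots,Z_{m-w_i}$, and $\tilde Q_{i_*}$ is constant. Since
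$Q_i-R_i\le Q_{i+1}\le\tilde Q_{i+1}+R_{i+1}$,
\begin{equation}\label{eq:env}
  0\le\tilde Q_i-\tilde Q_{i+1}\le R_{i+1}.
\end{equation}
Also $Z_{(k)}\le\tilde Q_0+\tau$. Summing \eqref{eq:spacing} over $i$ gives
$\E\tilde Q_0\le\E Z_{(k)}+C\tau$.

\paragraph{Step 3: Decoupling.}
Let $\phi(u)=\min\{1,(1-u)_+\}$ and
$G_i(u)=\phi\bigl((u-d-\tau-\tilde Q_i)/R_i\bigr)$. Then
$\Ind{W\le Z_{(k)}+d}\le G_0(W)$.

The continuous, piecewise linear function $B_i=G_i-G_{i+1}$ is bounded by $1$.
By \eqref{eq:env}, it is supported on an interval of length at most $2R_{i+1}$.
Its second derivative is a measure of total variation at most $4/R_i$. Its
Fourier transform thus obeys the nonrandom bound
\[
  |\hat B_i(\theta)|\le\min\{2R_{i+1},\ 4/(R_i\theta^2)\}.
\]
The integral of this bound is at most $C$, because $R_{i+1}/R_i$ depends only on
$\eps$.

Let $W'$ be uniform on $[0,m]$ and independent of everything else. Fourier
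inversion and \eqref{eq:cov} give
\[
  |\E B_i(W)-\E B_i(W')|
  \le\frac1{2\pi}\int\bigl|\E[\hat B_i(\theta)e^{\ii\theta W}]
  -\E\hat B_i(\theta)\,\E e^{\ii\theta W}\bigr|\,d\theta
  \le C\ab(w_i)=C2^{-\eps i}\frac\tau m .
\]
Since $G_{i_*}$ is nonrandom, summing over $i<i_*$ yields
$\E G_0(W)\le\E G_0(W')+C\tau/m$. Finally, $G_0\le1$, and $G_0$ vanishes to the
right of the positive number $\tilde Q_0+d+2\tau$. Hence
\[
  \Prob(W\le Z_{(k)}+d)\le\frac{\E\tilde Q_0+d+2\tau}m+C\frac\tau m
  \le\frac{\E Z_{(k)}+d+C\tau}m .
\]
This completes the proof. \qed

\end{document}
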